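# Costly Circuits, Intractable Detours: Joint Switch Scheduling and Indirect Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

A circuit switch with reconfiguration delay can reach exponentially many ports with few matchings if traffic is relayed through intermediate ports. We study the problem of choosing the matchings and the multi-hop routes together, so as to deliver the most traffic in a window of length $W$. Traffic is divisible, and demands may be arbitrarily small relative to the delay. Suppose that an algorithm may use a window of length $gW$ on an $n$-port switch. For arbitrary demand matrices, and assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$, we show that the best polynomial-time approximation ratio is $n^{\Theta(1/g)}$ for $1\le g\le c\log n/\log\log n$, where $c>0$ is a constant. Speedup $O(\log n/\log\log n)$ suffices to match the optimum, and this is optimal up to a constant factor. For demands whose row and column sums are at most $W$, we prove the same lower bound for every constant $g$ if SAT has no randomized subexponential-time algorithm, and for the whole range of $g$ if Goldreich's generator is pseudorandom with polynomial stretch.

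## 1. Introduction

Optical circuit switches offer high link rates, but they carry no traffic while they reconfigure. Their schedulers must therefore serve a demand matrix with few matchings. When each packet crosses the switch once, this is a submodular maximization problem with constant-factor approximation algorithms [1, 2].

Bojja Venkatakrishnan, Alizadeh and Viswanath [1] observed that relaying changes the problem. With $k$ matchings, a port reaches $k$ ports directly but up to $2^k$ indirectly. They found that the objective remains submodular and gave a routing algorithm for a *fixed* sequence of matchings. They left open whether the matchings and the routes can be chosen *jointly* with a near-optimal guarantee.

We answer this question in the negative under standard hardness assumptions. We also determine how much faster a switch must be to make up for the difficulty.

### 1.1 Our Contributions

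Let $\mathrm{OPT}(W)$ be the largest amount of traffic that can be delivered in a window of length $W$. A *$(g,\beta)$-algorithm* runs in polynomial time and, with probability at least $2/3$, outputs a schedule for window $gW$ that delivers at least $\mathrm{OPT}(W)/\beta$. We call $g$ the *speedup*: stretching the window is the same as making both transmission and reconfiguration $g$ times faster. Logarithms are to base 2, and $n\ge4$.

Our first result is an algorithm for divisible traffic.

**Theorem 1.** *For every $g\ge1$, a deterministic polynomial-time algorithm finds a schedule for window $gW$ that delivers at least*
$$\min\Big\{1,\ \frac g{80}\,n^{-160/g}\Big\}\cdot \mathrm{OPT}(W).$$
*In particular, it delivers at least $\mathrm{OPT}(W)$ when $g\ge320\log n/\log\log n$.*

Our main result is that this trade-off is optimal, up to the constants.

**Theorem 2.** *Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$. There is a constant $c>0$ such that, for every polynomial-time computable $g=g(n)$ with $1\le g\le c\log n/\log\log n$ for all large $n$, there is no $(g,n^{c/g})$-algorithm for arbitrary demand matrices.*

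At $g=1$, the joint problem is thus hard to approximate within a polynomial factor. At the top of the range, even a $1/\log n$ fraction of the optimum is out of reach.

Theorem 2 allows a port to have more traffic queued than it can send, as in [2]. The model of [1] asks for *feasible* demands, whose row and column sums are at most $W$. We cover these under stronger assumptions.

**Theorem 3.** *Restrict the problem to feasible demands.*

*(a) Assume that, for some $\varepsilon>0$, SAT instances of size $M$ cannot be decided in randomized time $2^{M^\varepsilon}$. Then there is $c>0$ such that no $(g,n^{c/g})$-algorithm exists for any constant $g\ge1$.*

*(b) Assume that Goldreich's generator is pseudorandom with polynomial stretch (Assumption G in §4.5). Then the conclusion of Theorem 2 holds.*

All three lower bounds use demand entries smaller than the reconfiguration delay. This is necessary (Remark 1).

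Section 2 defines the model and reviews earlier work. Section 3 presents the algorithm, and Section 4 the reduction. Section 5 lists what remains open. Proofs are in the appendices.

## 2. System Model

### 2.1 Switch Model

The switch has $n$ ports. A *schedule* is a sequence of *rounds* $(\alpha_1,P_1),\dots,(\alpha_k,P_k)$, where $P_i$ is a permutation of the ports and $\alpha_i\ge0$ is a duration. In round $i$, each port $u$ can send $\alpha_i$ units to $P_i(u)$. Every round incurs a delay $\delta>0$, so the schedule fits in window $W$ if $\sum_i\alpha_i+k\delta\le W$. Ports have unlimited buffers. Undelivered traffic is left to a packet switch, which we do not model.

### 2.2 Traffic Demand

The demand is a nonnegative rational $n\times n$ matrix $T$. A *line* of a matrix is a row or a column, and $|X|$ denotes the sum of the entries of $X$.

### 2.3 The Scheduling Problem

A *path* starts at a port and, in each round, either waits or makes one hop along that round's permutation. It makes at least one hop; a hop along a fixed point is a loop through the switch. A *routing* is a flow on paths that respects the circuit capacities and delivers a matrix $X\le T$. The *throughput* of a schedule is the largest such $|X|$, and can be computed by linear programming. $\mathrm{OPT}(W)$ is the largest throughput of a schedule that fits in $W$.

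Two facts are used repeatedly. Every line of $X$ sums to at most $W$. With $k$ rounds, each port can reach, and be reached from, at most $2^k$ ports.

**Remark 1.** The analysis of direct routing in [1] assumes that nonzero demands are at least $2\delta$. Under that assumption, direct routing in window $6W$ already delivers $\mathrm{OPT}(W)$ (§A.3). Relaying is therefore worth more than a constant speedup only when there are small entries, and we place no lower bound on them.

### 2.4 Related Work

For direct routing, Schwartz, Singh and Yazdanbod [2] obtain a $(1-1/e-\varepsilon)$-approximation for arbitrary demands. Gupta, Curran and Zhan [4] approximate a multi-hop objective that is related to, but different from, delivered traffic. Bentert, Avin and Schmid [5] prove NP-hardness of exact optimization for a notion of demand-aware throughput.

The closest work is by Lindermayr, Pruhs, Richa and Wilson [3]. They determine the worst-case time to deliver all demand with indirect routing, as a function of $n$ and the load, and deduce an $O(\log n)$-approximation for that objective. Corollary 1 below improves the ratio to $O(\log n/\log\log n)$.

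Our algorithm is built from known parts: the quantization of demands of Towles and Dally [6], Valiant's load balancing [7] on the generalized hypercube schedules of Amir et al. [8], and the separation of short from long paths in [3, 8].

Our reduction starts from known constraint problems [9–12] and amplifies their gaps by expander walks, as in [14]. Applebaum [13] first derived hardness of dense sub-hypergraph problems from local generators. Using randomness to exclude unintended solutions has precedents in network design [15] and in learning [16]. Our main technical contribution is Lemma 4, which does this when every pair of ports may be connected.

## 3. Scheduling with Speedup

### 3.1 Intuition

Large entries can be served directly. For small entries, the optimum has two options. It can use short paths, but these reach few destinations and so carry little volume. Or it can use long paths, but these consume capacity at every hop. Both limit the volume of small entries that the optimum delivers.

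The algorithm therefore need not find out *which* small entries the optimum serves. It sends any of them, of the same total volume, through a demand-oblivious network.

### 3.2 Algorithm

Rescale time and traffic so that $\delta=1$. We may assume $W>1$, since otherwise nothing can be delivered. There are two subroutines.

**Lemma 1 (Direct).** *Given a matrix $H\ge0$, a duration $\alpha>0$ and an integer $B$, one can find, in time polynomial in $B$ and the input size, $B$ rounds of duration $\alpha$ with the following property. Their direct throughput on $H$ is at least $|X|$ for every $0\le X\le H$ such that*
$$\sum\Big(\frac{X_{ij}}\alpha+\frac{X_{ij}}{H_{ij}}\Big)\le B\quad\text{on every line}\qquad(0/0=0).$$

**Lemma 2 (Mesh).** *Let $1<W<n$, and let $L$ be a power of two with $2\le L\le2W$. For any $Y\ge0$ with line sums at most $W$ and $|Y|\le nL$, one can construct in polynomial time a schedule that delivers $Y$ in window $48W+10L\log n/\log L$.*

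**Algorithm 1.** Put $s=\min\{g/80,\ 4\log n/\log\log n\}$, and apply the first case that holds.

1. If $s<1$, use one round of duration $W-1$ with the best cyclic shift.
2. If $W\ge n$, run Direct on $T$ with $\alpha=W/n$ and $B=2n$.
3. If $sW\le\log n$, run Direct on $T$ with $\alpha=1$ and $B=\lceil2sW\rceil$.
4. Otherwise, call an entry *heavy* if it is at least $1/s$ and *light* if not.
   - Run Direct on the heavy entries with $\alpha=1$ and $B=\lceil2sW\rceil$.
   - Let $L\ge2$ be the least power of two such that $L\ge W$ or $L/\log(2L)\ge sW/\log n$.
   - Find a matrix $Y$ of maximum volume that is dominated by the light entries, has line sums at most $W$, and has $|Y|\le nL$. Deliver it by Mesh.

### 3.3 Complexity and Approximation Guarantee

The algorithm uses flow computations and bipartite edge colorings of polynomial size. Its guarantee is Theorem 1, proved in Appendix A. Running it with $W=2\delta,4\delta,\dots$ until all of $T$ is delivered gives the following.

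**Corollary 1.** *The shortest window in which all of a divisible demand can be delivered is approximable within $O(\log n/\log\log n)$ in polynomial time.*

This also applies to the unit-slot model of [3], which agrees with the case $\delta=1$ up to a factor of two.

## 4. Hardness of Joint Scheduling

### 4.1 Intuition

We describe traffic by intended routes through many layers. Each layer offers several links per port, one for each label of a variable in a constraint problem. A good labeling selects one link per port and serves many routes. Two difficulties arise.

First, the scheduler may ignore our links and connect any ports it likes. We therefore make the endpoints of the links random. A short schedule has too short a description to fit more of this randomness than a few links per port contain. Up to a controlled loss, it does no better than a choice of intended links.

Second, the scheduler may spend its links unevenly, offering all labels in a small part of the instance. For arbitrary demands, the capacity of the sources limits the gain from doing so. For feasible demands, we start from constraint problems in which uneven spending does not help.

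### 4.2 Fractional Labelings

A *$q$-CSP* $\Psi$ has variables $V$, an alphabet $\Sigma$ of size $\Lambda\ge2$, and a multiset $C$ of $m$ constraints. Constraint $c$ has variables $v_1(c),\dots,v_q(c)$ and a set $R_c\subseteq\Sigma^q$ of accepted tuples. Let $\mathrm{val}(\Psi)$ be the largest fraction of constraints satisfied by one labeling.

A *fractional labeling* $p$ consists of functions $p_1,\dots,p_q:V\times\Sigma\to[0,1]$ such that
$$\mathbb E_{c\in C}\sum_a p_j(v_j(c),a)\le1\quad\text{for each }j.$$
The budget of one label per variable holds only on average. For $0<\theta\le1$, define
$$F_p(c)=\sum_{a\in R_c}\prod_{j=1}^q p_j(v_j(c),a_j),\qquad \mathrm{val}_\theta(\Psi)=\max_p\ \mathbb E_c\big[F_p(c)^\theta\big].$$

**Lemma 3.** *If each constraint has $q$ distinct variables and $\theta=1/(q+1)$, then $\mathrm{val}_\theta(\Psi)\le(q^q\,\mathrm{val}(\Psi))^\theta$.*

### 4.3 Construction

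We use explicit expanders of every size (see, e.g., [17]). There is an absolute constant $d\ge2$ such that, for every finite set $S$, one can construct in polynomial time $d$ permutations of $S$ whose average $A$ is symmetric and satisfies $\|A-J\|\le1/2$. Here $J$ is the averaging matrix and the norm is the spectral norm. Put
$$b=8q^2\lceil\log\Lambda\rceil,\qquad\lambda=2^{-b}.$$
A *mixing step* on $S$ consists of $b$ *moves*, each applying one of these $d$ permutations. With uniform choices, its transition matrix is $A^b$. Since $b$ is even, $A^b-J=(A-J)^b$ is positive semidefinite and has norm at most $\lambda$.

Let $g$ and $t$ be positive integers, let $\delta\ge1$, and let $N\ge m$ be a power of $d$. Set
$$h=qt,\qquad k=12gdbh,\qquad W=6dbh(1+\delta),\qquad\text{and require }\ 8k\le\log N.\tag{1}$$
A schedule that fits in window $gW$ has at most $k$ rounds.

**Ports.** Let $Z=\mathbb Z_d^{\log_dN}$. The ports are the pairs $(c,x)\in C\times Z$, so $n=mN\le N^2$.

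**Links.** There are $h$ *layers* $\ell=(i,j)\in[t]\times[q]$, ordered lexicographically and identified with $1,\dots,h$. For each layer $\ell$, constraint $c$ and label $a$, draw an independent uniform permutation $\pi_{\ell,c,a}$ of $Z$. A *link* of layer $\ell$ is a triple $(c,a,x)$, and its *value* is $\pi_{\ell,c,a}(x)$. Each layer has $n\Lambda$ links.

**Routes.** Consider a source $(c_0,x)$. The first $bt$ digits of $x$ prescribe $t$ mixing steps on $C$, and hence a walk $c_0,c_1,\dots,c_t$. Call $c_0$ together with these digits the *type* of the source.

A route from this source begins with a *prologue* of $bt$ moves, which add freely chosen elements of $\mathbb Z_d$ to the first $bt$ digits, one at a time. Then come $t$ stages. In stage $i$, the route makes the prescribed mixing step from $c_{i-1}$ to $c_i$, chooses a tuple $(a_1,\dots,a_q)\in R_{c_i}$, and does the following for $j=1,\dots,q$:

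1. Make a freely chosen mixing step on the $Z$-coordinate.
2. Make a freely chosen mixing step on the $C$-coordinate, within the class of constraints whose $j$-th variable is $v_j(c_i)$. Say this leads to the port $(c',x')$.
3. Use the link $(c',a_j,x')$ of layer $(i,j)$: move to $(c',\pi_{(i,j),c',a_j}(x'))$.
4. Undo the moves of step 2 in reverse order, returning the $C$-coordinate to $c_i$.

A route is specified by its source, its tuples, and $f=bt+2bh$ free choices from $[d]$. This specification, and the route's $C$-coordinates, do not depend on the random permutations. Each source has at most $d^{3bh}\Lambda^h\le2^k$ routes.

**Demand.** Give each route weight $d^{-f}$. Let $T_{uv}$ be the total weight of the routes from $u$ to $v$. This matrix can be computed in time polynomial in $N$ and the size of $\Psi$.

### 4.4 Guarantee

A sequence of permutations of the ports *serves* a route if some path leads from the route's source to its destination. The path need not resemble the route. Given sets $K_1,\dots,K_h$ of links, call a route *kept* if its layer-$\ell$ link lies in $K_\ell$ for every $\ell$.

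**Lemma 4 (Shortcuts do not help).** *With probability at least $1-1/N$, the following holds for every sequence of $k$ permutations and every nonnegative weighting $w$ of the routes that it serves. There are sets $K_\ell$ of at most $n$ links each such that the kept routes carry at least a $(100gdb)^{-h}$ fraction of $w$.*

**Theorem 4.** *Under (1), every line of $T$ sums to at most $\Lambda^h$, and:*

*(i) $\mathrm{OPT}(W)\ge n\,\mathrm{val}(\Psi)^t$;*

*(ii) with probability at least $1-1/N$, for all $\theta\in[1/(q+1),1]$,*
$$\mathrm{OPT}(gW)\le n\,(gW)^{1-\theta}\Big[(100gdb)^q\big(\mathrm{val}_\theta(\Psi)+\Lambda^{-q}\big)\Big]^t.$$

For $\theta=1$, the bound does not depend on $\delta$. We may then take $\delta=\Lambda^h$, which makes $T$ feasible. Also, after scaling by $d^f$, the routing that proves (i) is integral. Our lower bounds therefore hold for indivisible packets as well.

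### 4.5 Source Problems

We apply Theorem 4 to three problems. The first two statements are weakened forms of published theorems. In both, $M$ is the size of a SAT instance.

**Low-error PCP** (Dinur, Fischer, Kindler, Raz and Safra [9]). There are constants $q$ and $0<\kappa\le1$ such that, for every fixed $K$, SAT reduces in polynomial time to a $q$-CSP with $(\log M)^K\le\Lambda\le(\log M)^{O(1)}$. Satisfiable instances have value 1, and unsatisfiable ones have value at most $\Lambda^{-\kappa}$. Using dummy variables, we may take the variables of each constraint to be distinct.

**Quasi-random PCP** (Khot and Saket [11], extending Khot [10]). For every $\varepsilon>0$ there is $q$ such that the following holds for every sufficiently large constant $\Lambda$ that is a power of two. A bounded-error randomized reduction, running in time $2^{O(M^\varepsilon)}$, maps a SAT instance to a multiset $E$ of $q$-tuples over a set $U$, such that:

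- if the instance is satisfiable, some subset of $U$ of density at most $1/\Lambda$ contains at least a $\frac12\Lambda^{-(q-1)}$ fraction of the tuples;
- otherwise, every subset of density $\zeta$ contains at most a $\zeta^q+\Lambda^{-q}$ fraction of them.

**Assumption G** (pseudorandomness of Goldreich's generator [12, 13]). There are $q$, a predicate $Q:\{0,1\}^q\to\{0,1\}$ and $\eta>0$ with the following property. Draw $m=\lceil\nu^{1+\eta}\rceil$ independent uniform $q$-tuples of distinct indices from $[\nu]$, and evaluate $Q$ at these tuples on a uniform seed in $\{0,1\}^\nu$. No randomized polynomial-time algorithm, given the tuples, distinguishes the $m$ results from uniform bits with advantage $1/\log\nu$ for all large $\nu$.

## 5. Final Remarks

For arbitrary demands, and unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no efficient scheduler improves on direct circuits combined with an oblivious mesh by more than a constant factor in speedup, in the worst case. Better guarantees require further assumptions on the traffic.

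Three questions remain. We have not determined the constant in the exponent of $n^{\Theta(1/g)}$. For feasible demands, we have not proved the lower bound from $\mathsf{NP}\not\subseteq\mathsf{BPP}$ alone. Finally, the optimum serves only part of the demand in our instances, so they give no lower bound matching Corollary 1.

## Appendix A. Scheduling with Speedup: Proofs

### A.1 Proof of Lemma 1

Cut $H_{ij}$ into $\lceil H_{ij}/\alpha\rceil$ pieces, all but at most one of size $\alpha$. View the pieces as parallel edges of a bipartite graph, weighted by size. Assign the value $X_{ij}/H_{ij}$ to every piece of entry $(i,j)$. This fractional edge set has weight $|X|$, and by hypothesis its degrees are at most $B$.

The bipartite degree constraints define an integral polytope. Hence a maximum-weight subgraph of degree at most $B$ has weight at least $|X|$. It can be found by min-cost flow, keeping only the $B$ largest pieces of each entry. By König's theorem it splits into $B$ matchings, which we extend to permutations. ∎

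### A.2 Proof of Lemma 2

Choose $n'$ ports as *relays*, where $n/2<n'\le n$ is a power of two, and name them by bit strings.

Cut the traffic of each source into as few chunks of size at most $L$ as possible. There are at most $n+|Y|/L\le4n'$ chunks, so we can assign at most four to each relay. The resulting bipartite multigraph has degree at most $4+W/L$. By edge coloring, all chunks reach their relays in time $(4+W/L)(L+1)\le14W$. Symmetrically, a last phase of length $14W$ takes traffic from relays to destinations. Between these phases we must deliver a demand among the relays with line sums at most $4L$.

Split the bit positions into at most $\log n/\log L+1$ blocks of size at most $\log L$. For a block of $j$ bits, each relay divides everything it holds evenly among the $2^j$ relays that agree with it outside the block. This takes $2^j-1$ rounds of duration $4L/2^j$, hence time at most $5L$. Averaging preserves the bound $4L$ on what a relay holds.

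After all blocks, every commodity is spread uniformly over the relays. The same process, started from the receiving relays and reversed in time, delivers it. The total time is at most $28W+10L(\log n/\log L+1)$, and $L\le2W$. ∎

### A.3 Proof of Theorem 1

Fix an optimal schedule and routing. It has $k\le W$ rounds and delivers a matrix $X$.

*Case 1.* Here $g<80$. Each $X_{ij}$ is at most $\min(T_{ij},W-1)$, and the $n$ cyclic shifts partition the entries. The best shift thus delivers at least $|X|/n$, which exceeds the claimed bound.

In the other cases $s\ge1$. We show that the algorithm delivers at least $\min\{1,sn^{-2/s}\}|X|$ in window $74sW$. This suffices, because $s=4\log n/\log\log n$ satisfies $s\log s\ge2\log n$.

*Case 2.* On every line, $\sum X_{ij}/\alpha\le n$ and $\sum X_{ij}/T_{ij}\le n$. Lemma 1 delivers $|X|$ in time $2n(W/n+1)\le4W$.

*Case 3.* Each line of $X$ has at most $2^W\le n^{1/s}$ nonzero entries. The matrix $\min\{1,sn^{-1/s}\}X$ satisfies the condition of Lemma 1, since its line totals there are at most $W+s\le B$. The time used is $2B\le6sW$.

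*Case 4.* Write $X=X^{\rm heavy}+X^{\rm light}$. The line totals of $X^{\rm heavy}$ in Lemma 1 are at most $W+sW\le B$. So Direct delivers at least $|X^{\rm heavy}|$ in time $6sW$. Taking $s=1$ in this argument, together with Case 2, also proves Remark 1.

By minimality of $L$, and because $sW>\log n$, we have $L\le2W$ and $L/\log L\le2sW/\log n$. Mesh therefore takes time at most $68sW$.

A scaled copy of $X^{\rm light}$ is a candidate for $Y$, so $|Y|\ge\min\{|X^{\rm light}|,nL\}$. If $L\ge W$, then $|Y|\ge|X^{\rm light}|$ and we are done. Otherwise $L/\log(2L)\ge sW/\log n$. Put $h=\lfloor2W/L\rfloor$.

All circuits together have capacity at most $nW$. Hence paths with more than $h$ hops carry at most $nW/(h+1)\le nL/2$ units. The number of ports that a source reaches in at most $h$ hops is at most
$$\sum_{j\le h}\binom kj\le L^h(1+1/L)^k\le(2L)^{2W/L}\le n^{2/s}.$$
Each light entry is smaller than $1/s$, and $L\ge2$. Therefore
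$$|X^{\rm light}|\le n\cdot\frac{n^{2/s}}s+\frac{nL}2\le nL\max\Big\{1,\frac{n^{2/s}}s\Big\}.$$
It follows that $|Y|\ge\min\{1,sn^{-2/s}\}|X^{\rm light}|$. ∎

## Appendix B. Hardness: Proofs

### B.1 Proof of Lemma 3

Let $L_j(v)=\sum_ap_j(v,a)$. Write $p_j(v,\cdot)=L_j(v)\mu_j(v,\cdot)$ with $\mu_j(v,\cdot)$ a probability distribution, and put
$$\sigma(c)=\sum_{a\in R_c}\prod_j\mu_j(v_j(c),a_j).$$
Label each variable $v$ independently, by picking $j$ uniformly and sampling from $\mu_j(v,\cdot)$. This satisfies $c$ with probability at least $q^{-q}\sigma(c)$. Hence $\mathbb E\sigma\le q^q\,\mathrm{val}(\Psi)$.

Now $F_p(c)=\sigma(c)\prod_jL_j(v_j(c))$, and each factor $L_j(v_j(c))$ has mean at most 1. Hölder's inequality with $q+1$ factors gives the claim. ∎

### B.2 Proof of Lemma 4

Put $\rho=8kn$. An *obstruction* consists of a sequence of $k$ permutations, sets $K_\ell$ of at most $n$ links in each layer, and sets $A_\ell$ of routes with $\sum_\ell|A_\ell|=\rho$, such that for every $\ell$:

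- the routes in $A_\ell$ are served;
- their layer-$\ell$ links are distinct and lie outside $K_\ell$;
- their links in every later layer $\ell'$ lie in $K_{\ell'}$.

**If there is no obstruction, the conclusion holds.** Start with all served routes, and process the layers in the order $h,h-1,\dots,1$. At layer $\ell$, consider the links used by the surviving routes. Let $K_\ell$ consist of the $n$ that carry the most $w$-weight, or all of them if there are fewer. For each remaining link, put one surviving route through it into $A_\ell$. Then delete all routes whose layer-$\ell$ link is outside $K_\ell$.

This step retains at least a fraction $n/(n+|A_\ell|)$ of the weight. The sets constructed satisfy the three conditions, and so do any subsets of the $A_\ell$. Hence $\sum_\ell|A_\ell|<\rho$. By the AM–GM inequality, the fraction of weight that survives is at least
$$\prod_\ell\Big(1+\frac{|A_\ell|}n\Big)^{-1}\ge\Big(1+\frac\rho{hn}\Big)^{-h}=(1+96gdb)^{-h}\ge(100gdb)^{-h}.$$

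**A fixed candidate is unlikely to be an obstruction.** Fix the sequence of permutations and the sets $K_\ell$ and $A_\ell$. Reveal the values of the links in all the $K_\ell$. Then reveal the rest of layers $1,2,\dots,h$, in that order.

Just before the rest of layer $\ell$ is revealed, the layer-$\ell$ links of the routes in $A_\ell$ are determined. If they are not distinct, or one lies in $K_\ell$, the candidate fails.

Otherwise, for $r\in A_\ell$, let $Y_r\subseteq Z$ be the set of values $y$ with the following property. If $r$ leaves its layer-$\ell$ link with value $y$, it continues through links of $K_{\ell+1},\dots,K_h$ and ends at a port reachable from its source. The set $Y_r$ is determined by what has been revealed. All remaining moves act injectively on $Z$, so $|Y_r|\le2^k$. The candidate fails unless the layer-$\ell$ link of every $r\in A_\ell$ has its value in $Y_r$.

Consider one permutation of this layer, with $u$ revealed values and $\mu\ge1$ links of routes in $A_\ell$. The conditional probability that these $\mu$ values lie in their sets is at most
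$$2^{k\mu}\,\frac{(N-u-\mu)!}{(N-u)!}\le\Big(\frac{e2^k}{N-u}\Big)^\mu\le\Big(\frac{e2^k}N\Big)^\mu e^u.$$
The first inequality uses $D!/(D-\mu)!\ge(D!)^{\mu/D}\ge(D/e)^\mu$ with $D=N-u$. The second uses $\mu\le N-u$ and $(1+u/(N-u))^{N-u}\le e^u$.

The permutations remain conditionally independent, and the numbers $u$ sum to at most $n$ in each layer. So the candidate is an obstruction with probability at most $e^{hn}(e2^k/N)^\rho$.

**Union bound.** There are at most $n^{kn}\le N^{2kn}$ sequences of permutations and at most $(e\Lambda)^{hn}$ choices of the $K_\ell$. The number of choices of the $A_\ell$ is at most $\binom{hn2^k}\rho\le2^{k\rho}$, since $\rho\ge ehn$.

By (1), both $(e^2\Lambda)^h$ and $e4^k$ are at most $2^{4k}\le N^{1/2}$. An obstruction therefore exists with probability at most
$$N^{2kn}(e^2\Lambda)^{hn}\Big(\frac{e4^k}N\Big)^{8kn}\le N^{2kn+n/2-4kn}\le\frac1N.\qquad∎$$

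### B.3 A Standard Bound for Walks

We include this form of the expander-walk bound (cf. [14]) for completeness.

**Lemma 5.** *Let $z_1,\dots,z_t$ be a Markov chain with $z_1$ uniform and transition matrices $M_i$ satisfying $\|M_i-J\|\le\lambda$. For functions $\phi_i$ with values in $[0,\Phi]$ and uniform means $\mu_i$,*
$$\mathbb E\prod_i\phi_i(z_i)\le\prod_i(\mu_i+\lambda\Phi).$$

*Proof.* Use the inner product of the uniform measure, and let $D_i=\mathrm{diag}(\sqrt{\phi_i})$. The expectation equals
$$\big\langle D_1\mathbf 1,\ (D_1M_1D_2)\cdots(D_{t-1}M_{t-1}D_t)\,D_t\mathbf 1\big\rangle.$$
We have $\|D_i\mathbf 1\|=\sqrt{\mu_i}$ and
$$\|D_iM_iD_{i+1}\|\le\sqrt{\mu_i\mu_{i+1}}+\lambda\Phi\le\sqrt{(\mu_i+\lambda\Phi)(\mu_{i+1}+\lambda\Phi)}.$$
Multiplying these bounds proves the lemma. ∎

### B.4 Proof of Theorem 4

**Uniformity.** Suppose the tuple in stage $i$ is a fixed function of $i$ and $c_i$, not necessarily in $R_{c_i}$. Start from a uniform source and make uniform free choices. We claim that the position after every move is uniform.

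Each prologue move is a permutation chosen independently of the position. After the prologue, the position is uniform and independent of the prescribed digits. Given those digits and the later free choices, every later position is a bijective function of that one. This proves the claim.

In particular, each of the $\Lambda^h$ label strings contributes at most 1 to each line of $T$. This gives the bound on line sums.

**Part (i).** Fix a labeling $\tau$ that satisfies a set $S$ of constraints of density $\gamma=\mathrm{val}(\Psi)$. We may assume $\gamma>0$. We deliver all routes that choose their tuples according to $\tau$.

Apart from its links, a route makes $bt(2+3q)\le5bh$ moves. Each applies one of $d$ fixed permutations of the ports, and we implement it by $d$ rounds. We implement layer $\ell=(i,j)$ by the single permutation
$$(c',x)\mapsto\big(c',\ \pi_{\ell,c',\tau(v_j(c'))}(x)\big).$$
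This is the right link, because $v_j(c')=v_j(c_i)$. There are at most $6dbh$ rounds. By uniformity, each port holds weight at most 1 before each move, so rounds of duration 1 suffice. The schedule fits in $W$.

The delivered weight is $n\Pr[c_1,\dots,c_t\in S]$. Let $D$ be the coordinate projection onto $S$, let $A$ be the expander matrix on $C$, and let $\psi=\mathbf 1_S/\sqrt\gamma$, a unit vector. The matrix $DA^bD$ is positive semidefinite. By Jensen's inequality,
$$\Pr[c_1,\dots,c_t\in S]=\gamma\langle\psi,(DA^bD)^{t-1}\psi\rangle\ge\gamma\langle\psi,A^b\psi\rangle^{t-1}\ge\gamma\langle\psi,J\psi\rangle^{t-1}=\gamma^t.$$

**Part (ii).** Assume the conclusion of Lemma 4. Take a schedule for window $gW$, padded to $k$ permutations, and a matrix $X$ that it delivers. Divide $X_{uv}$ equally among the routes from $u$ to $v$. This gives a weighting $w$ of served routes, of total $|X|$. Each route gets at most $d^{-f}$, and each source gets at most $gW$ in all.

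Lemma 4 supplies sets $K_\ell$ with
$$|X|\le(100gdb)^{qt}\,w(\text{kept routes}).\tag{2}$$

For $\ell=(i,j)$, let $p_{ij}(c,a)$ be the fraction of $x\in Z$ with $(c,a,x)\in K_\ell$. Let $\tilde p_{ij}(c,a)$ be its expectation after a uniform mixing step from $c$ within the class of $v_j(c)$. Let $\bar p_{ij}(v,a)$ be its exact average over the class of $v$, or 0 if that class is empty.

Since $|K_\ell|\le n$, the tuple $\bar p_i=(\bar p_{i1},\dots,\bar p_{iq})$ is a fractional labeling. The spectral bound within each class gives
$$\mathbb E_c\,\big|\tilde p_{ij}(c,a)-\bar p_{ij}(v_j(c),a)\big|\le\lambda.\tag{3}$$
Define
$$G_i(c)=\sum_{a\in R_c}\prod_{j=1}^q\big(\tilde p_{ij}(c,a_j)+\lambda\big)\le(2\Lambda)^q.$$

Fix a type, and hence $c_1,\dots,c_t$. Choose a uniform source of this type and uniform free choices. After the prologue, the $Z$-coordinate is uniform.

Condition on the tuples and on the choices in all executions of step 2. The $Z$-coordinates at which the route enters its links then form a Markov chain with uniform start. Each transition is a fixed permutation followed by a mixing step, so it is within $\lambda$ of $J$. By Lemma 5, the route is kept with probability at most
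$$\prod_{i,j}\big(p_{ij}(c'_{ij},a_{ij})+\lambda\big),$$
where $c'_{ij}$ and $a_{ij}$ are the constraint and label of its link in layer $(i,j)$.

Now average over the independent choices in step 2 and sum over the tuples. The kept routes of this type have total weight at most $\prod_iG_i(c_i)$ per source. Their $w$-weight per source is therefore at most
$$\min\Big\{gW,\ \prod_iG_i(c_i)\Big\}\le(gW)^{1-\theta}\prod_iG_i(c_i)^\theta.$$
All types contain equally many sources, and a uniform type gives an expander walk on $C$. Applying Lemma 5 again,
$$w(\text{kept routes})\le n\,(gW)^{1-\theta}\prod_{i=1}^t\Big(\mathbb E_c\,G_i(c)^\theta+\lambda(2\Lambda)^q\Big).\tag{4}$$

Put $\xi=q(2\Lambda)^q\lambda$. Then $\xi\le\Lambda^{3q-8q^2}\le\Lambda^{-(q+1)^2}$. Replacing the factors of $G_i$ one at a time and using (3) gives $\mathbb E_c|G_i(c)-F_{\bar p_i}(c)|\le\xi$. By subadditivity and concavity of $y\mapsto y^\theta$,
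$$\mathbb E_c\,G_i(c)^\theta\le\mathrm{val}_\theta(\Psi)+\xi^\theta.$$
Each factor in (4) is thus at most $\mathrm{val}_\theta(\Psi)+2\xi^\theta\le\mathrm{val}_\theta(\Psi)+\Lambda^{-q}$. Combining this with (2) proves (ii). ∎

### B.5 Proofs of Theorems 2 and 3

**Common parameters.** Given $\Psi$, let $N$ be the least power of $d$ that is at least $\max\{m,M\}$, with $M=\nu$ in Theorem 3(b). This fixes $n=mN$. Round $g(n)$ up to an integer $g$, which at most doubles it, and set
$$t=\Big\lfloor\frac{\log N}{96gdbq}\Big\rfloor.$$
If $t\ge1$, then (1) holds and $100gdb\le2\log N$. Moreover, $b\le16q^2\log\Lambda$ and $n\le N^2$, so
$$\Lambda^t\ge n^{c_q/g},$$
where $c_q>0$ depends only on $q$.

In each case we check that $t\ge1$. We then show that bound (i) for yes-instances exceeds bound (ii) for no-instances by a factor $\Lambda^{\kappa't}$, where $\kappa'>0$ is a constant independent of $g$. For small enough $c$, a $(g,n^{c/g})$-algorithm then distinguishes the two cases: we run it a few times and compare the best throughput with bound (ii).

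**Theorem 2.** Use the low-error PCP with $K=4(q+1)^2/\kappa$. Take $\theta=1/(q+1)$ and $\delta=1$. Here $\log N=\Theta(\log M)$ and $b=O(\log\log n)$. So $t\ge1$ whenever $g\le c\log n/\log\log n$ with $c$ small enough. Also $gW=k\le\log N$.

Satisfiable instances give $\mathrm{OPT}(W)\ge n$. For unsatisfiable ones, Lemma 3 and Theorem 4 give
$$\mathrm{OPT}(gW)\le n\Big[O\big((\log M)^{q+1}\big)\,\Lambda^{-\kappa\theta}\Big]^t\le n\,\Lambda^{-\kappa\theta t/2}$$
for large $M$, because $\Lambda^{\kappa\theta/4}\ge(\log M)^{q+1}$. The reduction runs in randomized polynomial time. ∎

**Theorem 3(a).** Use the quasi-random PCP with $\varepsilon/2$ in place of $\varepsilon$. This fixes $q$; the constant $\Lambda$ is chosen below. We may assume $|U|\ge q^2\Lambda^q$, since otherwise the two cases can be told apart by brute force.

Define a CSP with variables $V=U^\Lambda$ and alphabet $[\Lambda]$, by describing how to draw a uniform constraint.

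- With probability $1/2$, choose $q$ independent uniform variables and accept no tuple.
- Otherwise, choose $(z_1,\dots,z_q)\in E$ and independent uniform $a_1,\dots,a_q\in[\Lambda]$. Let $v_j$ have $z_j$ in position $a_j$ and independent uniform *fillers* in its other positions. Accept only $(a_1,\dots,a_q)$.

This CSP has size polynomial in $|U|$ and $|E|$.

In the yes case, let $U^*$ be the promised subset. Label each variable by the first position holding an element of $U^*$, if there is one. A constraint of the second kind is satisfied if all $z_j$ lie in $U^*$ and no filler does. Since $(1-1/\Lambda)^{(\Lambda-1)q}\ge e^{-q}$, we get
$$\mathrm{val}(\Psi)\ge\tfrac14e^{-q}\Lambda^{-(q-1)}.$$

In the no case, let $p$ be a fractional labeling. The constraints of the first kind force $\mathbb E_{v\in V}\sum_ap_j(v,a)\le2$. Let $\phi_j(z)$ be the mean of $p_j(v,a)$ when $a$ is uniform and $v$ has $z$ in position $a$, with uniform fillers. Then $\phi_j$ has mean at most $2/\Lambda$ on $U$, so $\phi=\max_j\phi_j$ has mean at most $2q/\Lambda$.

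Form a random subset of $U$ by including each $z$ independently with probability $\phi(z)$, and let $\zeta$ be its density. It contains a tuple $(z_1,\dots,z_q)$ with probability at least $\prod_j\phi(z_j)$. Hence
$$\mathbb E_cF_p(c)\le\mathbb E_{z\in E}\prod_j\phi(z_j)\le\mathbb E\zeta^q+\Lambda^{-q}\le\Big(\frac{2q}\Lambda\Big)^q+\frac{q^2}{|U|}+\Lambda^{-q}.$$
The term $q^2/|U|$ bounds the probability that $q$ uniform samples from $U$ are not distinct. Thus $\mathrm{val}_1(\Psi)=O_q(\Lambda^{-q})$.

Apply Theorem 4 with $\theta=1$ and $\delta=\Lambda^h$, so that $T$ is feasible. The ratio of the two bounds is at least
$$\left[\frac{\Omega_q(\Lambda)}{(g\log\Lambda)^q}\right]^t\ge\Lambda^{t/2},$$
once the constant $\Lambda$ is large enough in terms of $g$ and $q$. As $g$ and $\Lambda$ are constants, $t\ge1$ for large $M$. The whole procedure would decide SAT in randomized time $2^{O(M^{\varepsilon/2})}$, contrary to the assumption. ∎

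**Theorem 3(b).** Put $r=\lceil4q\log\log\nu\rceil$, $\Sigma=\{0,1\}^r$ and $\Lambda=2^r$. Take the $m$ random tuples of Assumption G, together with $r$ strings of length $m$. Either these strings are outputs of the generator on independent seeds, or they are all uniform. By a hybrid argument, distinguishing these cases with advantage $1/2$ breaks the generator with advantage $1/(2r)>1/\log\nu$.

Define a CSP on the variables $[\nu]$, with one constraint per tuple. Constraint $c$ requires that $Q$, applied coordinatewise to its $q$ labels, give the $r$ bits supplied for that tuple. In the first case, $\mathrm{val}(\Psi)=1$.

Consider the second case. For arbitrary $p_j:[\nu]\times\Sigma\to[0,1]$, write $L_j(v)=\sum_ap_j(v,a)$. Each of the $q+1$ quantities $\mathbb E_cF_p(c)$ and $\mathbb E_cL_j(v_j(c))$ is an average of $m$ independent terms in $[0,\Lambda^q]$. Each is also affine in every coordinate of $p$. So its largest deviation from its expectation occurs at one of the $2^{q\nu\Lambda}$ points with coordinates in $\{0,1\}$.

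By Hoeffding's inequality, all deviations are at most $1/\Lambda$, except with probability at most
$$2(q+1)\,2^{q\nu\Lambda}\exp\big(-2m/\Lambda^{2q+2}\big)=o(1).$$
When they are, every fractional labeling has $\mathbb E_{v\in[\nu]}L_j(v)\le2$.

Each label tuple is accepted with probability $1/\Lambda$. For large $\nu$, a uniform tuple of distinct indices has density at most 2 relative to independent uniform indices. Therefore
$$\mathrm{val}_1(\Psi)\le\frac2\Lambda\cdot2^q+\frac1\Lambda.$$

Apply Theorem 4 with $\theta=1$ and $\delta=\Lambda^h$, so that $T$ is feasible. We have $\log N=\Theta(\log\nu)$ and $b=O(\log\log n)$, so $t\ge1$ in the stated range of $g$. The ratio of the two bounds is at least
$$\left[\frac{\Omega_q(\Lambda)}{(2\log N)^q}\right]^t\ge\Lambda^{t/2}$$
for large $\nu$. A $(g,n^{c/g})$-algorithm would thus contradict Assumption G. ∎
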